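# Proper minimality and the limits of exact duality in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex vector program that satisfies Slater's condition has a positive operator multiplier at each Henig proper minimal value. We ask how far this properness assumption can be weakened when the objective takes values in a Banach space $W$ ordered by a closed pointed convex cone $C$ with nonempty interior. For each closed upper image, one linear program is shown to be the hardest to dualize. If $C$ has a base, this program has positive multipliers at the Henig proper points only. If $C$ has no base and $W$ does not contain $\ell^\infty$, none of its lagrangeans has a minimal point.

A dichotomy is proved for a class of ordered spaces that includes all closed subspaces of $\ell^\infty(\Gamma)$ containing the constants and the indicators of points, where $|\Gamma|$ has uncountable cofinality. Benson properness suffices if $\ell^\infty(\Gamma)$ embeds positively in $W$; otherwise no condition on a closed upper image suffices. For bounded functions on $[0,1]$, ordered pointwise, Benson properness is therefore sufficient in the Lebesgue measurable case and insufficient in the Borel case. In the universally measurable case its sufficiency is independent of ZFC.

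**Keywords:** vector optimization, exact duality, proper minimality, positive operators.

## 1. Introduction

Throughout, $W\neq\{0\}$ is a real Banach space ordered by a closed pointed convex cone $C$, and $e\in\operatorname{int}C$ is fixed. We put $C_0=C\setminus\{0\}$ and write $C^*$ for the dual cone. The cone $C$ has a base exactly when some $\theta\in C^*$ is *strictly positive*, that is, positive on $C_0$. The minimal and the infimal points of a set $B\subset W$ form the sets

$$\min\nolimits_C B=\{b\in B:(b-C_0)\cap B=\emptyset\},\qquad \inf\nolimits_C B=\min\nolimits_C\{w:w+C_0\subset B+C_0\}.$$

Let $A$ be convex with $A+C=A$, and let $w_0\in A$. The point $w_0$ is proper minimal in the sense of Benson (1979) if $\operatorname{cl}\operatorname{cone}(A-w_0)$ misses $-C_0$. It is proper minimal in the sense of Henig (1982) if it is minimal for a convex cone $D\ne W$ with $C_0\subset\operatorname{int}D$. The sets of such points are denoted by $\text{PB-min}_C A$ and $\text{PH-min}_C A$.

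We consider the program

$$\underset{x\in X,\ g(x)\cap(-K)\neq\emptyset}{\text{minimize}}\ f(x). \tag{1}$$

Here $f\subset X\times W$ and $g\subset X\times Y$ are relations with domain $X$, the space $Y$ is a separated topological vector space, and $K\subset Y$ is a pointed convex cone with nonempty interior. We call (1) a *convex Slater program* if $g(X)$ meets $-\operatorname{int}K$ and the set

$$Q=\bigcup_{x\in X}(f(x)+C)\times(g(x)+K)$$

is convex. Its *upper image* $\{w:(w,0)\in Q\}$ is the sum of $C$ and the set of feasible values. For a continuous linear operator $U\in L(Y,W)$ put

$$\Lambda(U)=\{w+Uy:(w,y)\in Q\}.$$

This is the marginal lagrangean of Dolecki and Malivert (1993) at $\xi=-U$ and $y_0=0$, with $C$ added. The addition changes neither minimal nor infimal points. We call $U$ a *multiplier* at a point $w_0$ of the upper image if $w_0\in\min_C\Lambda(U)$, and we call $U$ *positive* if $U(K)\subset C$. For positive $U$,

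$$\min\nolimits_C\Lambda(U)=\min\nolimits_C\bigcup_{x\in X}(f(x)+Ug(x)). \tag{2}$$

The lagrangean dual of Luc (1989) is thus exact if and only if a positive multiplier exists at some point.

A convex Slater program has a positive multiplier at each Henig proper point; see Luc (1989, Chap. 5). El Ghali (2000, Cor. 5.3) obtains the resulting exact duality theorem, along with others, from a result of Dolecki and Malivert. Our aim is to find the weakest notion of properness that can take the place of Henig's.

Call $A\subset W$ *admissible* if it is nonempty, closed and convex and $A+C=A$. We say that $w_0\in A$ is *Lagrange proper*, and write $w_0\in\text{PL-min}_C A$, if every convex Slater program with upper image $A$ has a positive multiplier at $w_0$. This way of defining a weakest hypothesis follows the treatment of constraint qualifications by Gould and Tolle (1971).

In Section 2 we show that Lagrange properness is decided by one linear program (Theorem 2.1). It follows that it lies between the notions of Henig and Benson, and equals Henig's when $C$ has a base. For separable $W$ all three coincide.

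If $C$ has no base, Henig proper points do not exist. This is the case for uncountably many objectives that are compared pointwise and can be changed one at a time. Section 3 gives conditions under which Lagrange proper points do not exist either, so that even a least value may have no multiplier. Section 4 contains the main result, Theorem 4.2. It concerns cones of *width* $\kappa$, where $\kappa$ is a cardinal of uncountable cofinality; for the pointwise orders just mentioned, the width is the number of objectives. For such cones either all Benson proper points are Lagrange proper or no point is. The first case occurs exactly when $\ell^\infty(\kappa)$ embeds positively in $W$.

Section 5 applies this to spaces of functions, shows that the cofinality assumption is needed, and separates positive from arbitrary multipliers. It also shows that Corollary 5.4 of El Ghali (2000) fails in its stated generality, and that the intermediate duality theorem of that paper does not extend from weak minimality to minimality. For baseless cones not covered by Theorems 3.1 and 4.2, the operator criterion of Theorem 2.1 is the only characterization we obtain.

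Two routes to operator multipliers are classical. Scalarization, used for Benson proper points by Li (1998), passes through a strictly positive functional and so needs a base. The Hahn–Banach–Kantorovich theorem, used by Zowe (1975), applies to infima in order complete lattices. The bounded Lebesgue measurable functions, ordered pointwise, admit neither route. García-Castaño and Melguizo Padial (2019) take a different direction and replace the operator by a convex process. We keep linear operators, and our main outside tools are theorems of Rosenthal (1970) on $\ell^\infty(\Gamma)$.

## 2. Characterization of Lagrange proper points

Let $A$ be admissible and fix $p\in\operatorname{int}A$; any point of $A+e$ will do. The set

$$I=\{\theta\in W^*:\theta(a-p)\geq-1\text{ for all }a\in A\}$$

is bounded and contained in $C^*$. Let $Z=\ell^\infty(I)$, with its pointwise order and its unit $\mathbf 1$. Define a positive operator $j\in L(W,Z)$ by $(jw)(\theta)=\theta(w)$, and consider the linear program

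$$\text{minimize } w\in W\quad\text{subject to}\quad g_A(w):=-\mathbf 1-j(w-p)\leq0. \tag{$\mathcal P_A$}$$

By the bipolar theorem its feasible set is $A$. Since $g_A(p)=-\mathbf 1$, it is a convex Slater program with upper image $A$. Its set $Q$ is

$$Q_A=\{(w,y):y\geq g_A(w)\},$$

and we write $\Lambda_A(U)$ for its lagrangeans. The constraints active at $w_0\in A$ form the set

$$N(w_0)=\{\theta\in I:\theta(w_0-p)=-1\}.$$

Up to positive factors, these are exactly the nonzero functionals that attain their minimum over $A$ at $w_0$.

A set $\Theta\subset C^*$ will be called *faithful* if each $c\in C_0$ satisfies $\theta(c)>0$ for some $\theta\in\Theta$. Since $C$ is closed and pointed, $C^*$ is faithful. The next lemma collects standard separation facts.

LEMMA 2.1 *A point $w_0\in A$ is Benson proper if and only if $N(w_0)$ is faithful. It is Henig proper if and only if $N(w_0)$ contains a strictly positive functional, or equivalently a countable faithful set. The two notions coincide if $W$ is separable.*

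*Proof.* The first assertion is the bipolar theorem for $\operatorname{cl}\operatorname{cone}(A-w_0)$.

If $\theta\in N(w_0)$ is strictly positive, take $D=\{\theta>0\}\cup\{0\}$ in Henig's definition. Conversely, separating $A$ from $w_0-\operatorname{int}D$ gives a functional that is positive on $\operatorname{int}D$ and attains its minimum over $A$ at $w_0$. A faithful sequence $(\theta_n)$ in $N(w_0)$ yields the strictly positive element $\sum_{n\ge1}2^{-n}\theta_n$.

Finally, if $W$ is separable, every cover of $C_0$ by open sets $\{\theta>0\}$ has a countable subcover. ■

The following lemma compares an arbitrary program with $(\mathcal P_A)$. Its proof is the coordinatewise Hahn–Banach argument that underlies Kantorovich's theorem for $\ell^\infty(I)$.

LEMMA 2.2 *Let (1) be a convex Slater program whose upper image is contained in $A$. There is $\zeta\in L(Y,Z)$, nonnegative on $K$, such that*

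$$\zeta y\geq g_A(w)\quad\text{for all }(w,y)\in Q. \tag{3}$$

*Consequently, $\Lambda(U\zeta)\subset\Lambda_A(U)$ for every $U\in L(Z,W)$.*

*Proof.* Choose $(w_1,y_1)\in Q$ with $y_1\in-\operatorname{int}K$. The set $V=y_1+K$ is a neighborhood of $0$ that contains $K$, and $\{w_1\}\times V\subset Q$. Put $M=\|g_A(w_1)\|$. For $\theta\in I$ the function

$$h_\theta(y)=\inf\{1+\theta(w-p):(w,y)\in Q\}$$

is convex, is at most $M$ on $V$, and satisfies $h_\theta(0)\geq0$. By the Hahn–Banach theorem it has a linear subgradient $-\lambda_\theta$ at $0$. Thus $-\lambda_\theta\leq h_\theta$.

It follows that $\lambda_\theta\geq-M$ on $V$. Hence $\lambda_\theta\geq0$ on the cone $K$, and $|\lambda_\theta|\leq M$ on $V\cap(-V)$. The operator $\zeta y=(\lambda_\theta(y))_{\theta\in I}$ therefore maps $Y$ continuously into $Z$, and it satisfies (3). ■

Borrowing a word from the theory of Markov operators (Foguel, 1969), we call a positive operator $S$ on $W$ *conservative* if $Sw\leq w$ implies $Sw=w$.

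THEOREM 2.1 *Let $A$ be admissible and $w_0\in A$. For any choice of $p$, the following conditions are equivalent:*

(i) *$w_0\in\text{PL-min}_C A$;*

(ii) *$(\mathcal P_A)$ has a positive multiplier at $w_0$;*

(iii) *there is a positive $U\in L(Z,W)$ such that $Ug_A(w_0)=0$ and $S=Uj$ is conservative.*

*The operator $S$ in* (iii) *satisfies*

$$S(C_0)\subset C_0\quad\text{and}\quad S(A-w_0)\subset C. \tag{4}$$

*Proof.* By definition, (i) implies (ii). Let $U$ be as in (ii), and take any convex Slater program with upper image $A$. Lemma 2.2 gives $w_0\in\Lambda(U\zeta)\subset\Lambda_A(U)$. So $U\zeta$ is a positive multiplier at $w_0$, and (i) holds.

Let $U\in L(Z,W)$ be positive. By (2), it is a multiplier at $w_0$ exactly when $w_0$ is a minimal point of

$$\{w+Ug_A(w):w\in W\}=w_0+Ug_A(w_0)+(\mathrm{Id}-Uj)W.$$

Since $Ug_A(w_0)\leq0$, this forces $Ug_A(w_0)=0$. Given that equality, it says that the subspace $(\mathrm{Id}-Uj)W$ meets $C$ only at $0$. Hence (ii) and (iii) are equivalent.

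If $c\in C$ and $Sc=0$, then $Sc\leq c$, so $c=Sc=0$. For $a\in A$ we have $j(a-w_0)=g_A(w_0)-g_A(a)\geq g_A(w_0)$, so $S(a-w_0)\geq0$. ■

COROLLARY 2.1 *For every admissible $A$,*

$$\text{PH-min}_C A\subset\text{PL-min}_C A\subset\text{PB-min}_C A.$$

*If $C$ has a base, the first inclusion is an equality. In that case the lagrangean dual of $(\mathcal P_A)$ is exact only if $A$ has a Henig proper point.*

*Proof.* Let $\theta\in N(w_0)$ be strictly positive and put $Uz=z(\theta)e/\theta(e)$. Then $Ug_A(w_0)=0$ and $\theta(w-Ujw)=0$ for all $w$, so (iii) holds.

Now let $w_0$ be Lagrange proper. By (4), the functionals $\eta S$, $\eta\in C^*$, attain their minimum over $A$ at $w_0$ and form a faithful set. If $\eta$ is strictly positive, so is $\eta S$. Lemma 2.1 completes the proof. ■

REMARK 2.1 Say that the *Benson rule* holds in $W$ if every convex Slater program has a positive multiplier at each Benson proper point of its upper image, closed or not. This is equivalent to the equality $\text{PL-min}_C A=\text{PB-min}_C A$ for all admissible $A$. Indeed, a Benson proper point of an upper image remains Benson proper in its closure $A$, and Lemma 2.2 requires only that the upper image be contained in $A$.

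## 3. Absence of multipliers

Cardinals are identified with initial ordinals, and $\mathfrak c$ is the cardinal of the continuum. If $\kappa$ has uncountable cofinality, every countable cover of $\kappa$ has a member of cardinality $\kappa$. By König's theorem this applies to $\kappa=\mathfrak c$. We write $1_E$ and $1_\gamma$ for the indicators of a set and of a point.

We use three results of Rosenthal (1970, Lemma 1.1, Prop. 1.2 with the remark following it, and Cor. 1.4). In each of them $\Gamma$ is an infinite set.

(R1) Let $(\mu_\gamma)_{\gamma\in\Gamma}$ be a uniformly bounded family of positive finitely additive measures on the subsets of $\Gamma$, and let $\varepsilon>0$. There is $\Gamma'\subset\Gamma$ with $|\Gamma'|=|\Gamma|$ and $\mu_\gamma(\Gamma'\setminus\{\gamma\})<\varepsilon$ for all $\gamma\in\Gamma'$.

(R2) If $T\in L(\ell^\infty(\Gamma),W)$ and $\inf_\gamma\|T1_\gamma\|>0$, then $T$ is an isomorphic embedding on $\ell^\infty(\Gamma')$ for some $\Gamma'\subset\Gamma$ with $|\Gamma'|=|\Gamma|$.

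(R3) If no subspace of $W$ is isomorphic to $\ell^\infty$, every $T\in L(\ell^\infty(\Gamma),W)$ is weakly compact.

A family $(c_\gamma)_{\gamma<\kappa}$ in $C_0$ will be called a *packing of size $\kappa$* if all its finite sums are at most $e$. Consider two hypotheses:

(a) $C$ has no base, and no subspace of $W$ is isomorphic to $\ell^\infty$;

(b) for some $\kappa$ of uncountable cofinality, $C$ contains a packing of size $\kappa$, and no subspace of $W$ is isomorphic to $\ell^\infty(\kappa)$.

LEMMA 3.1 *Assume* (a) *or* (b). *Let $I$ be any nonempty set, let $j\in L(W,\ell^\infty(I))$ be positive, and let $U\in L(\ell^\infty(I),W)$. Then $Ujc=0$ for some $c\in C_0$.*

*Proof.* Assume (a), and identify $\ell^\infty(I)$ with the continuous functions on the Čech–Stone compactification of $I$. By (R3), $U$ is weakly compact, hence so is $U^*$. The members of a relatively weakly compact set of measures are absolutely continuous with respect to one finite positive measure (Bartle, Dunford and Schwartz, 1955). So there is such a measure $\mu$ with $U^*\eta\ll\mu$ for all $\eta\in W^*$.

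The functional $w\mapsto\int jw\,d\mu$ lies in $C^*$. Since $C$ has no base, it vanishes at some $c\in C_0$. As $jc\geq0$, we get $jc=0$ almost everywhere for $\mu$. Thus $\eta(Ujc)=0$ for all $\eta\in W^*$.

Assume (b). For a packing $(c_\gamma)$, the pointwise sum

$$Va=\sum_{\gamma<\kappa}a(\gamma)\,jc_\gamma \tag{5}$$

converges absolutely and satisfies $|Va|\leq\|a\|\,je$. It defines a positive operator $V\in L(\ell^\infty(\kappa),\ell^\infty(I))$ with $UV1_\gamma=Ujc_\gamma$. If all these vectors were nonzero, $\kappa$ of them would have norms bounded away from zero. Then (R2) would embed $\ell^\infty(\kappa)$ in $W$, contrary to (b). ■

THEOREM 3.1 *Assume* (a) *or* (b). *For every admissible $A$ and every $U\in L(Z,W)$, positive or not,*

$$\min\nolimits_C\Lambda_A(U)=\inf\nolimits_C\Lambda_A(U)=\emptyset.$$

*In particular, $\text{PL-min}_C A=\emptyset$, even for $A=C$.*

*Proof.* Take $c$ from Lemma 3.1. If $(w,y)\in Q_A$, then $(w-c,y+jc)\in Q_A$. So subtraction of $c$ maps $\Lambda_A(U)$ into itself, and the same is then true of $\{w:w+C_0\subset\Lambda_A(U)+C_0\}$. Neither set has a minimal point. ■

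EXAMPLE 3.1 Hypothesis (a) holds for the Hilbert space $\mathbb R\times\ell^2(\Gamma)$, with $\Gamma$ uncountable and $C=\{(t,x):t\geq\|x^-\|\}$. Indeed, every continuous functional vanishes at one of the vectors $(0,1_\gamma)\in C_0$.

Hypothesis (b) holds whenever $W$ has cardinality $\mathfrak c$ and contains a packing of size $\mathfrak c$, because $|\ell^\infty(\mathfrak c)|=2^{\mathfrak c}$. This covers $\ell^\infty/c_0$ and the self-adjoint part of the Calkin algebra. In both, the packing comes from an almost disjoint family of $\mathfrak c$ infinite subsets of $\mathbb N$.

## 4. Existence of multipliers

We begin by showing that a Benson proper point can lack a multiplier only if the constraint space is large. The averaging in the proof is the usual construction of a quasi relative interior point; see Borwein and Lewis (1992).

PROPOSITION 4.1 *If $Y$ is a separable normed space, a convex Slater program has a positive multiplier of rank at most one at each Benson proper point $w_0$ of its upper image.*

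*Proof.* Let $A$ be the closure of the upper image and take $p=w_0+e$. Each $\theta\in N(w_0)$ then satisfies $\theta(e)=1$. Lemma 2.2 provides a bounded family of functionals $\lambda_\theta\in K^*$ with

$$\theta(w-w_0)+\lambda_\theta(y)\geq0\quad\text{for }(w,y)\in Q,\ \theta\in N(w_0).$$

As $Y$ is separable, this family contains a weak\* dense sequence $(\lambda_{\theta_n})$. Put $\lambda=\sum_{n\geq1}2^{-n}\lambda_{\theta_n}$ and $Uy=\lambda(y)e$.

Suppose that $w+Uy=w_0-c$ with $(w,y)\in Q$ and $c\in C$. Applying $\theta\in N(w_0)$ gives

$$\lambda_\theta(y)-\lambda(y)\geq\theta(c)\geq0.$$

The weighted sum of the left sides over the $\theta_n$ is zero. So the left side vanishes for each $\theta_n$, and by density for each $\theta\in N(w_0)$. Since $N(w_0)$ is faithful, $c=0$. ■

For general $Y$ we construct a conservative operator with two features. It is strictly triangular with respect to a well-ordering, so that a solution of $Sw\leq w$ has no negative coordinate. It also doubles positive coordinates, so that such a solution has no positive coordinate either.

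Triangularity comes from the next lemma, a one-sided relative of (R1) in which the error is exactly zero. The use of almost disjoint sets to annihilate measures is familiar from Whitley (1966).

LEMMA 4.1 *Let $\kappa$ have uncountable cofinality, and let $(\mu_\theta)_{\theta\in\Theta}$ be positive functionals on $\ell^\infty(\kappa)$, with $|\Theta|\leq\kappa$. There are a well-ordering $\preceq$ of $\Theta$ and an injection $\sigma:\Theta\to\kappa$ such that*

$$\mu_\theta(1_{E_\theta})=0\quad\text{for all }\theta\in\Theta,\qquad\text{where }E_\theta=\{\sigma(\eta):\eta\succeq\theta\}. \tag{6}$$

*Proof.* We may regard the $\mu_\theta$ as functionals on $\ell^\infty(\kappa\times\kappa)$.

There are functions $f_i:\kappa\to\kappa$, $i<\kappa^+$, any two of which differ at all sufficiently large arguments. They are given by the standard diagonal recursion: list the functions already chosen as $(h_\beta)_{\beta<\kappa}$, with repetitions allowed, and choose the next so that its value at $\alpha$ lies outside $\{h_\beta(\alpha):\beta\leq\alpha\}$. Put

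$$E(i,\beta)=\{(\alpha,f_i(\alpha)):\beta\leq\alpha<\kappa\},\qquad t(\theta,i)=\inf_{\beta<\kappa}\mu_\theta(1_{E(i,\beta)}).$$

For a finite set $F$ of indices, the sets $E(i,\beta)$, $i\in F$, are disjoint when $\beta$ is large. Therefore $\sum_{i\in F}t(\theta,i)\leq\mu_\theta(\mathbf 1)$. So for each $\theta$ only countably many $i$ have $t(\theta,i)>0$. This excludes at most $\kappa$ indices in all, and we can fix $i$ with $t(\theta,i)=0$ for every $\theta$.

The sets $E(i,\beta)$ decrease with $\beta$, and countable subsets of $\kappa$ are bounded. Hence each infimum $t(\theta,i)$ is attained at some $\beta(\theta)<\kappa$.

List $\Theta$ in order type at most $\kappa$, and choose recursively distinct ordinals $\pi(\theta)$ with $\beta(\theta)\leq\pi(\theta)<\kappa$. This is possible because fewer than $\kappa$ values have been used at each step. Order $\Theta$ by the values of $\pi$, and put $\sigma(\theta)=(\pi(\theta),f_i(\pi(\theta)))$. Then $E_\theta\subset E(i,\beta(\theta))$, which proves (6). ■

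THEOREM 4.1 *Let $\kappa$ have uncountable cofinality. Suppose there is a positive $T\in L(\ell^\infty(\kappa),W)$ with $T1_\gamma\neq0$ for all $\gamma<\kappa$. Let $A$ be admissible and $w_0\in A$. If $N(w_0)$ contains a faithful set $\Theta$ with $|\Theta|\leq\kappa$, then $w_0\in\text{PL-min}_C A$.*

*Proof.* For each $\gamma$ choose $\theta_\gamma\in\Theta$ with $\theta_\gamma(T1_\gamma)>0$. These numbers are bounded away from zero on a set of $\kappa$ indices. Restricting $T$ to that set and rescaling it, we may assume that

$$\theta_\gamma(T1_\gamma)\geq2\quad\text{for all }\gamma<\kappa. \tag{7}$$

Apply Lemma 4.1 to $\mu_\theta=\theta T$. Define $D:\ell^\infty(\Theta)\to\ell^\infty(\kappa)$ by $(Dz)(\sigma(\theta))=z(\theta)$, with $Dz=0$ outside the range of $\sigma$. Put

$$Uy=TD(y|_\Theta),\qquad y\in Z.$$

This operator is positive and continuous. Since $\Theta\subset N(w_0)$, we have $Ug_A(w_0)=0$. By Theorem 2.1, it remains to show that $S=Uj$ is conservative.

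Let $Sw\leq w$ and put $z=(jw)|_\Theta$, so that $Sw=TDz$. Applying $\theta\in\Theta$ gives

$$\mu_\theta(Dz)\leq z(\theta). \tag{8}$$

First we show that $z\geq0$. Otherwise let $\theta$ be the $\preceq$-least element with $z(\theta)<0$. Then $Dz\geq-\|z\|1_{E_\theta}$, so (6) gives $\mu_\theta(Dz)\geq0$. This contradicts (8).

Next take $\theta\in\Theta$ and let $\gamma=\sigma(\theta)$. Since $Dz\geq z(\theta)1_\gamma$, formulae (7) and (8) give

$$2z(\theta)\leq\mu_{\theta_\gamma}(Dz)\leq z(\theta_\gamma)\leq\|z\|.$$

Hence $2\|z\|\leq\|z\|$, and $z=0$. Now $w\geq Sw=0$, and every $\theta\in\Theta$ vanishes at $w$. As $\Theta$ is faithful, $w=0=Sw$. ■

We say that $C$ has *width $\kappa$* if it contains both

- a packing of size $\kappa$, and
- a set $B\subset C_0$ with $|B|\leq\kappa$ such that each element of $C_0$ dominates a positive multiple of some element of $B$.

For instance, let $W$ be a closed subspace of $\ell^\infty(\Gamma)$ that contains $e=\mathbf 1$ and all the $1_\gamma$, ordered pointwise. Then $C$ has width $|\Gamma|$, with the family $(1_\gamma)$ in both roles. We can now state the main result.

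THEOREM 4.2 *Let $C$ have width $\kappa$, where $\kappa$ has uncountable cofinality. The following conditions are equivalent:*

(i) *some admissible set has a Lagrange proper point;*

(ii) *the Benson rule holds in $W$;*

(iii) *there is a positive isomorphic embedding of $\ell^\infty(\kappa)$ into $W$.*

*Proof.* (i) $\Rightarrow$ (iii). Take $U$ and $S$ from Theorem 2.1, and $V$ from (5). The operator $UV$ is positive, and $UV1_\gamma=Sc_\gamma\neq0$ by (4). These vectors have norms bounded away from zero on a set of $\kappa$ indices. By (R2), the restriction of $UV$ to a further set of $\kappa$ coordinates is an isomorphic embedding.

(iii) $\Rightarrow$ (ii). Let $A$ be admissible and $w_0\in\text{PB-min}_C A$. For each $b\in B$, Lemma 2.1 gives an element of $N(w_0)$ that is positive at $b$. These functionals form a faithful set of cardinality at most $\kappa$. Apply Theorem 4.1 and Remark 2.1.

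(ii) $\Rightarrow$ (i). The origin is a Benson proper point of $C$. ■

## 5. Consequences for the duality schemes

### 5.1. Spaces of functions

In this subsection all spaces carry the supremum norm and the pointwise order. Functions that agree almost everywhere are not identified.

A subset of $[0,1]$ is *universally measurable* if it is measurable for the completion of every finite Borel measure. It is *universally null* if it is null for every atomless finite Borel measure. Hausdorff proved that there is a universally null set of cardinality $\aleph_1$. Larson, Neeman and Shelah (2010), who also recall this result, proved it consistent with ZFC that there are only $\mathfrak c$ universally measurable sets.

COROLLARY 5.1 *In the following increasing chain of spaces of bounded functions on $[0,1]$, the Benson rule*

(i) *holds for the continuous functions;*

(ii) *fails for the Borel functions;*

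(iii) *is neither provable nor refutable in ZFC, if ZFC is consistent, for the universally measurable functions;*

(iv) *holds for the Lebesgue measurable functions.*

*Proof.* The first space is separable, so Lemma 2.1 and Corollary 2.1 apply. The cones of the other three have width $\mathfrak c$, and we use Theorem 4.2.

There are only $\mathfrak c$ Borel functions, which gives (ii). Every bounded function supported by the Cantor set is Lebesgue measurable, which gives (iv).

Under the continuum hypothesis, Hausdorff's set has cardinality $\mathfrak c$. All bounded functions supported by it are universally measurable, so the rule holds. In the model of Larson, Neeman and Shelah there are only $\mathfrak c$ universally measurable functions, since a function is determined by countably many sublevel sets. There the rule fails. ■

The assumption on cofinality cannot be dropped from Theorem 4.2, even for order complete lattices.

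PROPOSITION 5.1 *The Benson rule holds in $\ell^\infty(\Gamma)$ if and only if $\Gamma$ is countable or $|\Gamma|$ has uncountable cofinality.*

*Proof.* If $\Gamma$ is countable, every faithful set has a countable faithful subset, so Benson proper points are Henig proper. The case of uncountable cofinality follows from Theorem 4.2.

Let $\kappa=|\Gamma|$ be uncountable with countable cofinality. Partition $\Gamma$ into a point $o$ and sets $\Gamma_1,\Gamma_2,\dots$ of cardinality less than $\kappa$. The cone

$$A=\{w:\ w(o)\geq0,\ \ w(\gamma)+n\,w(o)\geq0\text{ for all }n\geq1\text{ and }\gamma\in\Gamma_n\}$$

is admissible and meets $-C$ only at $0$. So $0\in\text{PB-min}_C A$.

Suppose that $0$ is Lagrange proper, and take $S$ from Theorem 2.1. Fix an integer $n>2\|S\|$ and put $\Delta=\{o\}\cup\bigcup_{k<n}\Gamma_k$. If $w$ vanishes on $\Delta$, then $\pm w+n^{-1}\|w\|\mathbf 1\in A$. By (4), $|Sw|\leq n^{-1}\|w\|S\mathbf 1$, so $\|Sw\|\leq\|w\|/2$.

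Consider the positive functionals $w\mapsto(S^kw)(\beta)$, for $k\geq0$ and $\beta\in\Delta$. There are fewer than $\kappa$ of them, and each is nonzero at only countably many $1_\gamma$. So for some $\gamma$ all the vectors $S^k1_\gamma$ vanish on $\Delta$. Then $\|S^k1_\gamma\|\leq2^{-k}$, and $w=\sum_{k\geq0}S^k1_\gamma$ satisfies $w-Sw=1_\gamma$. This is impossible for a conservative operator. ■

### 5.2. Positive and arbitrary multipliers

Luc's scheme admits only positive operators, whereas that of Dolecki and Malivert may use all of $L(Y,W)$. For programs with a least value, the effect on Theorem 4.2 is that the embedding need no longer be positive.

PROPOSITION 5.2 *Let $C$ have width $\kappa$, where $\kappa$ has uncountable cofinality. Every convex Slater program with upper image $C$ has a multiplier in $L(Y,W)$ at $0$ if and only if some subspace of $W$ is isomorphic to $\ell^\infty(\kappa)$.*

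*Proof.* Necessity follows from Theorem 3.1. For sufficiency, Lemma 2.2 reduces the question to $(\mathcal P_C)$ with $p=e$. Here $N(0)=\{\theta\in C^*:\theta(e)=1\}$, and this set separates the points of $W$.

Let $T:\ell^\infty(\kappa)\to W$ be an embedding. After restricting it to $\kappa$ coordinates, changing the signs of coordinates and rescaling, we find $\theta_\gamma\in N(0)$ with $\theta_\gamma(T1_\gamma)\geq3$. By (R1), applied to the variations of the functionals $\theta_\gamma T$, a further restriction gives

$$\theta_\gamma(Ta)\geq3a(\gamma)-\|a\|\quad\text{whenever }a(\gamma)\geq0. \tag{9}$$

Choose a faithful set $\Theta\subset N(0)$ of cardinality at most $\kappa$ that contains all the $\theta_\gamma$. Take injections $\sigma_+,\sigma_-:\Theta\to\kappa$ with disjoint ranges. For $z\in\ell^\infty(\Theta)$, let $Dz$ equal $\pm z(\theta)$ at $\sigma_\pm(\theta)$ and $0$ elsewhere. Put $Uy=TD(y|_\Theta)$.

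Suppose that $(w,y)\in Q_C$ and $w+Uy\leq0$, and let $z=y|_\Theta$. Then

$$\theta(TDz)\leq-\theta(w)\leq z(\theta)\quad\text{for all }\theta\in\Theta. \tag{10}$$

For each $\eta\in\Theta$ there is $\gamma$ with $(Dz)(\gamma)=|z(\eta)|$. Using (9) and (10) with $\theta=\theta_\gamma$, we get $3|z(\eta)|\leq2\|z\|$. So $z=0$ and $Uy=0$. Now $w\leq0$, while (10) gives $\theta(w)\geq0$ on the faithful set $\Theta$. Hence $w+Uy=0$. ■

EXAMPLE 5.1 Let $|\Gamma|=\aleph_1$. For $w\in\ell^\infty(\Gamma\times\{-1,1\})$ put $(Pw)(\gamma)=w(\gamma,1)+w(\gamma,-1)$. Let

$$W=\{w:Pw\in c_0(\Gamma)+\mathbb R\mathbf 1\},$$

ordered pointwise. Its cone has width $\aleph_1$, and the kernel of $P$ is a copy of $\ell^\infty(\Gamma)$.

There is no positive copy. Indeed, $\|Pw\|\geq\|w\|$ for $w\geq0$, so a positive embedding $T$ would satisfy $\inf_\gamma\|PT1_\gamma\|>0$. By (R2), the space $c_0(\Gamma)+\mathbb R\mathbf 1$ would then contain $\ell^\infty$, and hence $\ell^1$. But all its separable subspaces have separable duals.

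Thus $(\mathcal P_C)$ has a multiplier at $0$ and has no positive one.

### 5.3. Strong domination and intermediate duality

We use the strong domination property of Bednarczuk (1994) in the form quoted by El Ghali (2000). A set $B$ has this property if $B\subset\min_C B+D$ for a closed convex cone $D$ satisfying two conditions:

- $D\setminus\{0\}\subset\operatorname{int}C$;
- for each neighborhood $V$ of $0$ there is a neighborhood $V'$ of $0$ with $(D\setminus V)+V'\subset C$.

Corollary 5.4 of El Ghali (2000) asserts exact duality for convex Slater programs whose set of feasible values has this property. Its proof passes through Henig proper points, which requires a base. Without a base the conclusion itself can fail.

EXAMPLE 5.2 Let $W$ be the space of bounded Borel functions on $[0,1]$, and let $Y=\ell^\infty([0,1])$. Put

$$K=\{y:\sup y\leq2\inf y\},\qquad X=\{(w,y)\in W\times Y:-y\leq w\leq\|y\|\mathbf 1\},$$

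with $f(w,y)=w$ and $g(w,y)=y$. The cone $K$ is closed and convex, consists of nonnegative functions, and has $\mathbf 1$ in its interior. The point $(\mathbf 1,-\mathbf 1)$ satisfies Slater's condition. Truncating $w$ at the level $\|y\|$ shows that $Q=\{(w,y):w+y\geq0\}$, which is convex.

The feasible values are the $w\in W$ with $z\leq w\leq\|z\|\mathbf 1$ for some $z\in K$. They form the cone $D=K\cap W$. Each $d\in D$ satisfies $d\geq\frac12\|d\|\mathbf 1$, so $D$ has the strong domination property.

However, $W$ satisfies hypothesis (b). Let $U\in L(Y,W)$. Lemma 3.1, applied to the inclusion of $W$ in $Y$, gives $c\in C_0$ with $Uc=0$. Since $Q+(-c,c)=Q$, the set $\Lambda(U)$ has no minimal point. The dual problem therefore has no values at all.

Finally, Theorem 4.1 of El Ghali (2000) approximates each weakly minimal value by weakly infimal points of a sequence of lagrangeans. It assumes that the marginal relation is convex, that its value at $0$ is stable under addition of $C$ and has a weakly minimal point, and that the scalarized marginal functions are convexoid at $0$.

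The program $(\mathcal P_C)$ meets these hypotheses. Its marginal relation is convex with value $C$ at $0$. Each scalarized marginal function is convex, vanishes at $0$ and is bounded above near $0$, so it has a continuous subgradient there. Yet under (a) or (b), Theorem 3.1 shows that all the sets $\min_C\Lambda_C(U)$ and $\inf_C\Lambda_C(U)$ are empty. In these spaces, which include the Hilbert space of Example 3.1, weak minimality cannot be replaced by minimality in that theorem, whatever filter of multipliers is used.
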